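\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{informal}[theorem]{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}_d}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ws}{\mathbf{w}^{\ast}}
\newcommand{\sgn}{\mathrm{sign}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\DeclareMathOperator*{\E}{\mathbf{E}}

\title{A Short Proof for Self-Directed Linear Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
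A self-directed learner sees a pool of unlabeled points, decides in which order to guess their labels, and pays for each wrong guess. Diakonikolas, Kontonis, Tzamos and Zarifis (COLT 2023) proved that $n$ uniform points on the unit sphere of $\R^d$, labeled by a homogeneous halfspace, can be classified efficiently with $O(d\log\log n\,\log(1/\delta))$ mistakes, with probability $1-\delta$.

We give a short, self-contained proof of their theorem, with the sharper bound $O(d\log\log n+\log(1/\delta))$. We show that, on every dataset, the error of the final hypothesis is controlled by the measure of a region that the learner has found to be empty. One sum over subsamples turns this deterministic statement into a mistake bound. The only probabilistic inequalities in the proof are those of Markov and Jensen.
\end{abstract}

\section{Introduction}

The study of mistake bounds goes back to the perceptron \cite{Ros58} and was given a general theory by Littlestone \cite{Lit88}. In that theory an adversary orders the examples. Goldman and Sloan \cite{GS94} studied what happens when the learner orders them.

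\begin{definition}[Self-Directed Learning \cite{GS94}]
The learner receives a set $X\subseteq\R^d$ of $n$ points, whose labels $f(\x)\in\{\pm1\}$ are hidden. In each round it selects a point that it has not selected before, predicts its label, and is then told the true label. A wrong prediction is a \emph{mistake}.
\end{definition}

\paragraph{Linear Classification on the Sphere}
Throughout, $f(\x)=\sgn(\ws\cdot\x)$ for an unknown unit vector $\ws$, fixed in advance. Suppose that $X$ consists of independent uniform samples from the unit sphere $\Sd\subseteq\R^d$. Diakonikolas, Kontonis, Tzamos and Zarifis \cite{DKTZ23} showed that a random order forces the number of mistakes to grow like $d\log n$. Their main theorem is that an efficient self-directed learner needs only $O(d\log\log n)$.

\paragraph{The Price of Independence}
Their learner predicts the points of largest margin first and updates at the first mistake. Their analysis needs a fresh sample for each update. They therefore cut $X$ into many buckets and train two classifiers, each of which labels the buckets of the other. The largest margin of a mistake is estimated in two separate regimes, and a Chernoff bound transfers the estimates to a bucket. The successful updates are counted by Azuma's inequality, and the final mistakes by one more tail bound.
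\begin{center}
\emph{Can the $\log\log n$ rate be proved without following a random process update by update?}
\end{center}
We show that it can.

\subsection{Our Results and Techniques}

\begin{informal}[Self-Directed Learning on $\Sd$]\label{inf:sphere}
An efficient deterministic learner labels $n$ uniform points of $\Sd$ with $O(d\log\log n+\log(1/\delta))$ mistakes, with probability at least $1-\delta$.
\end{informal}

After a warm start, we run one perceptron on one pool of points for $T=O(d\log\log n)$ updates. Each update certifies that some region of the sphere contains no point of the pool. Let $R$ be the union of these regions, let $W$ be the region where the final hypothesis errs, and let $\mu$ be the uniform probability measure. The proof has two steps.
\begin{enumerate}
\item For \emph{every} pool, random or not, $\mu(W)\le 14\,(\mu(R)+1/n)$.
\item Both regions are determined by at most $T$ points, and do not change when other points are deleted. We deduce that a random pool, which misses $R$, has only $O(T)$ points in $W$.
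\end{enumerate}
The buckets, the second classifier, the two regimes, the martingale and the binomial tail bounds are no longer needed. We also prove the guarantee for our warm start, whereas \cite{DKTZ23} import theirs from \cite{DKM05}.

The paper \cite{DKTZ23} has a second, independent result, on labeling most of an arbitrary dataset. As a complement, Section~\ref{sec:arbitrary} derives it from the same subroutine. There we keep their argument and their use of the Forster transform, and shorten only the boosting step.

\subsection{Related Work}

The closest work is \cite{DKTZ23}, and we know of no other proof of its main theorem. We take from it the largest-margin-first order, the contraction \eqref{eq:contract} of the tangent, the idea of fitting a polar box inside the disagreement region, and the form of the super-linear recurrence. Our changes are a box that serves at all scales, the deterministic Lemma~\ref{lem:error}, and its combination with stability in Lemma~\ref{lem:count}. The update rule is the relaxation step of \cite{Agm54,MS54}, used as a modified perceptron in \cite{BFKV96,DV04}. The warm start is Servedio's averaging algorithm \cite{Ser99}.

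Invariance under deleting the points outside a small determining set is the defining property of a \emph{stable compression scheme}. Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ20} proved generalization bounds without logarithmic factors for such schemes, by a union bound over subsamples. Hanneke and Kontorovich \cite{HK21} extended them to nonzero empirical error, and applied stability to the classical perceptron. Lemma~\ref{lem:count} rests on the same principle, and its proof is an exponential-moment form of their argument. It is also in the spirit of Clarkson--Shor sampling \cite{CS89}.

Other work on self-directed learning includes linear regression \cite{KMT23} and a combinatorial characterization of the worst-case mistake bound \cite{DH24}.

\section{Self-Directed Learning on $\Sd$}\label{sec:sphere}

Here is the precise form of Informal Theorem~\ref{inf:sphere}. Our conventions are listed in Appendix~\ref{app:prelim}.

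\begin{theorem}[Self-Directed Learning on $\Sd$]\label{thm:sphere}
Let $n\ge16$ and $\delta\in(0,1/2]$. Let $X$ consist of $n$ i.i.d.\ uniform points of $\Sd$, labeled by $f(\x)=\sgn(\ws\cdot\x)$. There is a deterministic self-directed learner that runs in time $\mathrm{poly}(d,n)$, predicts the labels of all points of $X$, and with probability at least $1-\delta$ makes $O(d\log\log n+\log(1/\delta))$ mistakes.
\end{theorem}

Since $d\log\log n\ge1$ and $\log(1/\delta)\ge\log 2$, this implies the bound $O(d\log\log n\,\log(1/\delta))$ of \cite[Section~2]{DKTZ23}. For $d=1$ one label determines all the others, so we assume $d\ge2$.

\subsection{Roadmap of the Proof of Theorem~\ref{thm:sphere}}

For $\w\ne\mathbf0$, let $\theta(\w)$ be the angle between $\w$ and $\ws$. The disagreement region
\[
D(\w)=\{\x\in\Sd:\sgn(\w\cdot\x)\ne f(\x)\}
\]
is a double wedge of measure $\theta(\w)/\pi$. The learner is Algorithm~1.

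\begin{center}
\fbox{\parbox{5.9in}{
\textbf{Input:} $X=\{\x^{(1)},\dots,\x^{(n)}\}$ and $\delta$. Set $k=\lceil 4d+10\log(2/\delta)\rceil$ and $T=\lceil 2d\log\log n\rceil$.\\
If $n\le k$, predict $+1$ on every point and stop.
\begin{enumerate}
\item Predict $+1$ on the last $k$ points, and let $\w_0$ be the sum of $f(\x)\x$ over these points. Let $N=n-k$ and $U=\{\x^{(1)},\dots,\x^{(N)}\}$.
\item For $t=0,\dots,T-1$: let $\z_t=\textsc{Sweep}(U,\w_t)$ and $\w_{t+1}=\w_t-(\w_t\cdot\z_t)\,\z_t$.
\item Predict $\sgn(\w_T\cdot\x)$ on every point whose label is still hidden.
\end{enumerate}
$\textsc{Sweep}(U,\w)$: Visit the points of $U$ by decreasing $|\w\cdot\x|$, breaking ties by index. At each $\x$:
\begin{enumerate}
\item[(a)] If its label is still hidden, predict $\sgn(\w\cdot\x)$. Otherwise look the label up.
\item[(b)] If $\sgn(\w\cdot\x)\ne f(\x)$, stop and return $\x$.
\end{enumerate}
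If no point is returned, return $\mathbf0$.
}}

\smallskip
{\small Algorithm 1: \emph{A self-directed learner for $\Sd$.}}
\end{center}

\paragraph{Pivots}
Points are never removed from $U$. Thus $\z_t$ is a point of largest margin in $U\cap D(\w_t)$, or $\mathbf0$ if this set is empty. We call the nonzero $\z_t$ \emph{pivots}, and write $K\subseteq[N]$ for the set of their indices, so $|K|\le T$. A sweep makes at most one mistake, and the labels of the pivots are known before Step~3. Hence the total number of mistakes is at most
\begin{equation}\label{eq:total}
k+T+B,\qquad\text{where } B=|\{i\in[N]\setminus K:\x^{(i)}\in W\}|\ \text{ and }\ W=D(\w_T).
\end{equation}

\paragraph{The Empty Region}
Define
\[
R_t=\{\x\in D(\w_t):|\w_t\cdot\x|>|\w_t\cdot\z_t|\},\qquad R=R_0\cup\dots\cup R_{T-1}.
\]
By the choice of $\z_t$, \emph{the region $R$ contains no point of $U$}. If $R_t$ is small compared with $D(\w_t)$, then $\z_t$ has large margin and the update makes much progress (Lemma~\ref{lem:step}). Iterating bounds $\mu(W)$ in terms of $\mu(R)$ (Lemma~\ref{lem:error}). This comparison is enough to bound $B$ (Lemma~\ref{lem:count}), and we never have to estimate $\mu(R)$ itself.

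\subsection{Proof of Theorem~\ref{thm:sphere}}

The first two lemmas hold for every pool $U\subseteq\Sd$.

\begin{lemma}[One Update]\label{lem:step}
Let $\theta=\theta(\w)\le\pi/4$ and $\z\in D(\w)\cup\{\mathbf0\}$. Put $\w'=\w-(\w\cdot\z)\z$ and $Q=\{\x\in D(\w):|\w\cdot\x|>|\w\cdot\z|\}$. Then $\w'\neq\mathbf 0$, and $\theta'=\theta(\w')$ satisfies $\theta'\le\theta$ and
\[
\tan^{2d}\theta'\le 16\,\mu(Q)\,\tan^{2d-1}\theta .
\]
\end{lemma}

\begin{proof}
If $\theta=0$, then $D(\w)$ is empty and $\w'=\w$. So let $\theta>0$, and scale so that $\|\w\|=1$. Choose polar coordinates $(r,\phi)$ for the projection of $\x$ to the plane of $\w$ and $\ws$ so that
\[
\w\cdot\x=r\sin\phi,\qquad \ws\cdot\x=r\sin(\phi-\theta).
\]
Up to its boundary, $D(\w)$ is the set where $\phi\in(0,\theta)$ modulo $\pi$. In particular, $(\w\cdot\z)^2=(1-a)\sin^2\theta$ for some $a\in[0,1]$.

Since $(\w\cdot\z)(\ws\cdot\z)\le0$, we have $\w'\cdot\ws\ge\cos\theta>0$. Also $\|\w'\|^2=1-(\w\cdot\z)^2=\cos^2\theta+a\sin^2\theta$. Therefore
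\begin{equation}\label{eq:contract}
\tan^2\theta'=\frac{\|\w'\|^2}{(\w'\cdot\ws)^2}-1\le a\tan^2\theta .
\end{equation}
This gives $\theta'\le\theta$, and it finishes the proof if $a=0$.

For $a>0$, consider the box where $r^2>1-a^2$ and $\phi\in((1-a/4)\theta,\theta)$ modulo $\pi$. On it, $|\sin\phi|\ge(1-a/4)\sin\theta$ by concavity of the sine. As $(1-a/4)^2\ge 1-a/2$ and $(1+a)(1-a/2)\ge1$, every point of the box satisfies
\[
(\w\cdot\x)^2>(1-a^2)(1-a/2)\sin^2\theta\ge(1-a)\sin^2\theta=(\w\cdot\z)^2 .
\]
So the box lies in $Q$. Under $\mu$, the angle $\phi$ is uniform and independent of $r$, and $\pr[r^2>1-a^2]=a^{d-2}$ (Appendix~\ref{app:prelim}). Using $\theta\ge(\pi/4)\tan\theta$, which holds on $[0,\pi/4]$, we get
\[
\mu(Q)\ge a^{d-2}\cdot\frac{a\theta}{4\pi}\ge\frac{a^d\tan\theta}{16}.
\]
Now raise \eqref{eq:contract} to the power $d$ and substitute this bound on $a^d$.
\end{proof}

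\begin{lemma}[The Empty Region Controls the Error]\label{lem:error}
If $\theta(\w_0)\le\pi/4$, then Step~2, run on any finite pool in $\Sd$, yields $\mu(W)\le14\,(\mu(R)+1/n)$.
\end{lemma}

\begin{proof}
Let $\eta=16(\mu(R)+1/n)$ and $\xi_t=\tan\theta(\w_t)/\eta$. Then $\xi_0\le n$. Lemma~\ref{lem:step} applies at every update, with $Q=R_t\subseteq R$, and gives $\xi_{t+1}\le\xi_t^{1-1/(2d)}$. Since $T\ge2d\log\log n$,
\[
\xi_T\le n^{(1-1/(2d))^T}\le n^{1/\log n}=e .
\]
Thus $\mu(W)=\theta(\w_T)/\pi\le e\eta/\pi$, and $16e/\pi<14$.
\end{proof}

The next lemma is the only place where the randomness of $U$ is used.

\begin{lemma}[Summing over Subsamples]\label{lem:count}
Fix $\w_0$ with $\theta(\w_0)\le\pi/4$, and let $\x^{(1)},\dots,\x^{(N)}$ be i.i.d.\ with law $\mu$. Then $\E[(29/28)^B]\le e\,2^T$.
\end{lemma}

\begin{proof}
For $S\subseteq[N]$, run Step~2 on the pool $\{\x^{(i)}:i\in S\}$, with the same $\w_0$ and $T$. Call the resulting regions $R(S)$ and $W(S)$, and define a function on $\Sd$ by
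\[
h_S=1-\mathbf 1_{R(S)}+\tfrac1{14}\mathbf 1_{W(S)}\ \ge 0 .
\]
Lemma~\ref{lem:error} says that $\int h_S\,d\mu\le1+1/n$. For fixed $S$, the points with indices in $[N]\setminus S$ are independent of each other and of $h_S$. Hence
\begin{equation}\label{eq:fixedS}
\E\Big[\prod_{i\in[N]\setminus S}h_S(\x^{(i)})\Big]\le(1+1/n)^n\le e .
\end{equation}

If $S\supseteq K$, the run on $S$ has the same $\z_t$ and $\w_t$ as the run on all of $U$. This follows by induction on $t$: the first misclassified point of a sweep remains first when other points are deleted, and deletion creates no misclassified point. So for these $S$, the function $h_S$ equals $h=1-\mathbf 1_R+\frac1{14}\mathbf 1_W$. Since no point of $U$ lies in $R$, the number $1+h(\x^{(i)})$ is $2\cdot\frac{29}{28}$ if $\x^{(i)}\in W$, and $2$ otherwise. Therefore, for every outcome,
\[
\sum_{S\subseteq[N]}\ \prod_{i\in[N]\setminus S}h_S(\x^{(i)})
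\ \ge \sum_{K\subseteq S\subseteq[N]}\ \prod_{i\in[N]\setminus S}h(\x^{(i)})
=\prod_{i\in[N]\setminus K}\big(1+h(\x^{(i)})\big)
\ \ge\ 2^{N-T}\Big(\frac{29}{28}\Big)^{B}.
\]
By \eqref{eq:fixedS}, the left side has expectation at most $e\,2^N$.
\end{proof}

It remains to check that Step~1 supplies a good initial vector.

\begin{lemma}[Warm Start]\label{lem:start}
With probability at least $1-2^{d/2}e^{-k/10}$, we have $\w_0\ne\mathbf0$ and $\theta(\w_0)<\pi/4$.
\end{lemma}

\begin{proof}
Let $F(\bv)=\|\bv^\perp\|-\bv\cdot\ws$, where $\bv^\perp$ is the component of $\bv$ orthogonal to $\ws$. The function $F$ is convex and positively homogeneous, and the desired event is $F(\w_0)<0$.

Write the $k$ points of Step~1 as $\g_i/\|\g_i\|$, with independent standard Gaussian vectors $\g_i$, and let $\bv=\sum_i f(\g_i)\g_i$. The length of $\g_i$ is independent of its direction, so the expectation of $\bv$ given the $k$ points is $c\,\w_0$, where $c=\E\|\g_1\|>0$. By the inequalities of Markov and Jensen,
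\[
\pr[F(\w_0)\ge0]\le\E e^{F(c\,\w_0)/4}\le\E e^{F(\bv)/4}.
\]
Put $b_i=\g_i\cdot\ws$. Then $\bv\cdot\ws=\sum_i|b_i|$ and $\bv^\perp=\sqrt k\,\g$, where $\g$ is a standard Gaussian vector in $d-1$ dimensions, independent of the $b_i$. We have $\sqrt k\,\|\g\|/4\le k/16+\|\g\|^2/4$ and $\E e^{\|\g\|^2/4}=2^{(d-1)/2}$. From $e^{-s}\le1-s+s^2/2$ for $s\ge0$, we get $\E e^{-|b_i|/4}\le1-\frac14\sqrt{2/\pi}+\frac1{32}<\frac56$. Altogether,
\[
\E e^{F(\bv)/4}\le 2^{d/2}\,e^{k/16}\,(5/6)^k\le2^{d/2}e^{-k/10}.\qedhere
\]
\end{proof}

\subsubsection{Putting Everything Together: Proof of Theorem~\ref{thm:sphere}}

If $n\le k$, there are at most $k$ mistakes. Otherwise, Lemma~\ref{lem:start} and the choice of $k$ give $\theta(\w_0)<\pi/4$, except with probability $\delta/2$. Condition on such a $\w_0$, which is independent of $U$. By Lemma~\ref{lem:count} and Markov's inequality, $(29/28)^B\le e\,2^{T+1}/\delta$, except with probability $\delta/2$. Since $\log(29/28)\ge1/29$, the bound \eqref{eq:total} is then at most
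\[
k+T+29\log\big(e\,2^{T+1}/\delta\big)=O(d\log\log n+\log(1/\delta)).
\]
The running time is dominated by the $T$ sweeps, each of which takes $O(nd+n\log n)$ operations. \qed

\section{Self-Directed Learning on Arbitrary Datasets}\label{sec:arbitrary}

This section is not needed for Theorem~\ref{thm:sphere}. It recovers the second result of \cite{DKTZ23}.

\begin{theorem}[Arbitrary Data {\cite[Section~3]{DKTZ23}}]\label{thm:arbitrary}
Let $\epsilon,\delta\in(0,1/2]$, and let $X$ be any set of $n$ points in $\R^d$, labeled by a homogeneous halfspace. There is a randomized self-directed learner that runs in time $\mathrm{poly}(d,n)$, makes $O(d^2\log(2d)\log(1/(\epsilon\delta)))$ mistakes, and with probability at least $1-\delta$ labels all but at most $\epsilon n$ points.
\end{theorem}

\subsection{Roadmap of the Proof of Theorem~\ref{thm:arbitrary}}

As in \cite{DKTZ23}, each phase puts some of the unlabeled points in radially isotropic position, and runs the perceptron from a random start. In place of their boosting lemma, we track the expected number of unlabeled points. We use the same external result as they do.

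\begin{fact}[Forster Decomposition {\cite[Proposition~7.1]{DTK22}}, with accuracy $1/2$]\label{fact:forster}
Given a multiset $Y$ of $m$ nonzero points of $\R^d$, a randomized algorithm with running time $\mathrm{poly}(d,m)$ finds the following, with probability at least $1/2$: a subspace $V$ of dimension $p\ge1$ with $|Y\cap V|\ge pm/d$, and an invertible linear map $A:V\to\R^p$, such that the multiset $U=\{A\x/\|A\x\|:\x\in Y\cap V\}$ satisfies $\sum_{\bu\in U}(\w\cdot\bu)^2\ge|U|\,\|\w\|^2/(2p)$ for all $\w\in\R^p$.
\end{fact}

\subsection{Proof of Theorem~\ref{thm:arbitrary}}

The label of $\mathbf0$ is known, so assume $\mathbf0\notin X$. Let $L=\lceil4d\log(4d)\rceil$ and $J=\lceil86d\log(1/(\epsilon\delta))\rceil$. We may assume $J\le n$, since otherwise guessing every label meets the bound. The learner runs $J$ phases, stopping early if all points are labeled.

A phase applies Fact~\ref{fact:forster} to the $m$ unlabeled points. When the call succeeds, the points of $U$ inherit labels $\sgn(\bv^\ast\cdot\bu)$ for some $\bv^\ast\in\R^p$. Predict $+1$ on them until the first mistake. If there is none, the phase has labeled at least $m/d$ points and ends. Otherwise $\bv^\ast\ne\mathbf0$, and we take $\|\bv^\ast\|=1$. Draw $\w_0$ uniformly from $\mathbb S_p$, and run Step~2 of Algorithm~1 on $U$ for $L$ sweeps.

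The variable $\w_0\cdot\bv^\ast$ is symmetric, with second moment $1/p$ and fourth moment at most $3/p^2$. By the Paley--Zygmund inequality, it is at least $1/(2\sqrt p)$ with probability at least $3/32$. Suppose that this happens. Updates do not decrease $\w_t\cdot\bv^\ast$, so $\|\w_t\|^2\ge1/(4d)$ throughout. Since $\|\w_{t+1}\|^2=\|\w_t\|^2-(\w_t\cdot\z_t)^2$ and $(1-1/(4p))^L<1/(4d)$, some sweep has $(\w_t\cdot\z_t)^2\le\|\w_t\|^2/(4p)$. That sweep visits every $\bu$ with $(\w_t\cdot\bu)^2/\|\w_t\|^2>1/(4p)$. This ratio is at most $1$ and its average over $U$ is at least $1/(2p)$, so there are at least $|U|/(4p)\ge m/(4d)$ such points.

Thus, whatever happened before, a phase labels at least $m/(4d)$ points with probability at least $3/64$. It therefore multiplies the expected number of unlabeled points by at most $1-1/(86d)$. After $J$ phases this expectation is at most $\epsilon\delta n$, and Markov's inequality gives the claim. There are at most $J(L+1)$ mistakes in total, and each of the $J\le n$ phases takes polynomial time. \qed

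\appendix

\section{Preliminaries and Notation}\label{app:prelim}

Logarithms are natural, norms are Euclidean, $\sgn(0)=+1$, and $[N]=\{1,\dots,N\}$. The indicator of a set $A$ is $\mathbf 1_A$. Running times count arithmetic operations on real numbers.

Lemma~\ref{lem:step} uses the standard law of the projection of a uniform point of $\Sd$ to a plane, in polar coordinates $(r,\phi)$. By rotation invariance, $\phi$ is uniform and independent of $r$. For $d\ge3$, writing the point as a normalized Gaussian vector shows that $1-r^2$ is distributed as $\chi^2_{d-2}/(\chi^2_{d-2}+\chi^2_2)$, with independent chi-squared variables. This is the $\mathrm{Beta}(d/2-1,1)$ law, so $\pr[1-r^2<s]=s^{d/2-1}$ for $0<s\le1$. For $d=2$ we have $r=1$, and the same formula holds.

\end{document}
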